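# Facing a Fixed Number of Attacks with One Patroller and Perfect Alarms: A Short Proof of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-sum patrolling game of De Nittis and Gatti. A Defender moves one patroller on an $n$-vertex graph with unit edges, supported by a perfect alarm system, while an Attacker observes her and launches up to $k$ attacks. Their main result is that computing the equilibrium path is NP-hard when $k$ is part of the input and takes polynomial time when $k$ is fixed. We give a short, self-contained proof. The algorithm is a single backward-induction recurrence, the same for every $k$. It needs only one structural fact: penetration times can be capped at $2kn$ without changing the value. We obtain a subgame-perfect equilibrium and its path, with long waits written as durations, in $O(n^3)+(2k)^{O(k)}n^{2k}$ operations. This improves the earlier bounds from $O(n^5)$ to $O(n^4)$ for two attacks, and from $n^{O(k^2)}$ to $O(n^{2k})$ for every fixed $k\ge2$.

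## 1 Introduction

In this paper, we revisit a security game in which one patroller protects the targets of a graph against several attacks [4]. Alarms tell the *Defender* where each attack begins. The *Attacker* sees the patroller, so he can use one attack to draw her away from the site of the next. The game tree is infinite, yet De Nittis and Gatti show that the equilibrium path can be found in polynomial time when the number of attacks is fixed. Our goal is a simple proof of this fact.

### 1.1 Motivating Scenario

The natural approach is to attach a countdown clock to each ongoing attack and to apply backward induction. A small example shows the obstacle.

Take the path $a-u-b$ and an Attacker with two resources. Target $a$ has value $1$ and penetration time $1$. Target $b$ has value $1/2$ and penetration time $D$. By staying on $a$, the Defender loses at most $1/2$. She cannot do better, since the Attacker can attack $b$ and keep his second resource to attack $a$ as soon as she stands on $b$.

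At equilibrium, therefore, the Defender lets the clock of $b$ run for $D$ turns. Neither the number of clock values nor the duration of the play is bounded in terms of the graph. The *value*, however, does not depend on $D$. We show that in every instance the value stops depending on a penetration time once it reaches $2kn$.

### 1.2 Original Contributions

We work in the model of [4], with one patroller, perfect alarms and unit edges, and prove both halves of its main result.

- For free $k$, computing the equilibrium path is NP-hard, whether or not the attacks must be simultaneous (Theorem 1).
- For fixed $k$, it takes polynomial time, from the start of the game or from any later position, even with penetration times written in binary (Theorem 2).

The simplification lies in the second half. In [4], the case $k=2$ is solved by the algorithm `PathFinder`, supported by four lemmas on the depth of the game tree, the timing of the second attack, repeated vertices and dominance between paths. Two further constructions are then outlined, one for an opening attack with $k-1$ resources and one for the general case.

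We replace these steps with one recurrence and one loop-deletion lemma. We need no case distinction on $k$ or on how the Attacker groups his resources. If penetration times are polynomially bounded, the recurrence alone gives polynomial time.

We prove the result through our own dynamic program, rather than by verifying the pseudocode of `PathFinder`. We do not revisit the further results of [4] on trees and on an unknown number of resources.

### 1.3 Structure of the Paper

Section 2 discusses earlier work and Section 3 defines the game. Section 4 proves hardness, Section 5 gives the algorithm and its proof, and Section 6 concludes. Appendix A lists the symbols.

## 2 State of the Art

**Patrolling Security Games.** Basilico, Gatti and Amigoni [2] study one patroller facing one intruder on an arbitrary graph, and relate deterministic patrols to Hamiltonian cycles. Basilico, De Nittis and Gatti [1] add spatially uncertain alarms. From their work we borrow covering routes, the use of Hamiltonian paths to prove hardness, and the idea that the patroller can stand still while no alarm is active. De Nittis and Gatti [4] introduce the game studied here. Like them, we use covering routes once the last attack has begun. We know of no other proof of their theorem.

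**Request-Response Games.** An alarm followed by a visit resembles a request followed by a response. Keeping a counter for each open request is standard in that setting; see Weinert [6], who also uses caps on the cost of a play. Horn, Thomas, Wallmeier and Zimmermann [5, Section 4.2] bound waiting times by deleting loops from a strategy. Our Lemma 2 adapts that idea. The bound is small here because at most $k$ attacks ever begin or end.

Our proofs invoke no result of these papers. The only external theorem we use is that it is NP-hard to decide whether a connected undirected graph has a Hamiltonian path between two given distinct vertices [3].

## 3 Problem Formulation

### 3.1 Patrolling Setting

The environment is a connected undirected graph $G=(V,E)$ with $n$ vertices, and each edge takes one turn to traverse. We write $\omega(u,v)$ for the distance between $u$ and $v$, and $N[v]$ for the set consisting of $v$ and its neighbors.

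Each *target* $t$ in a nonempty set $T\subseteq V$ has a rational value $\pi(t)\in(0,1]$ and a penetration time $d(t)\in\mathbb N^+$. For $L\subseteq T$, let $\pi(L)=\sum_{t\in L}\pi(t)$. The Attacker has $k\ge1$ resources, each usable once.

### 3.2 Game Mechanism

The Defender first places the patroller. In each turn, the Attacker launches any number of his remaining resources, and then the patroller stays or moves to a neighbor. Both players observe everything. We split the Attacker's action into single launches followed by a *pass*, during which no time elapses.

**Definition 1 (State).** A *state* is a tuple $s=(v,r,L,A)$ with $r+|L|+|A|\le k$, where:

- $v$ is the position of the patroller;
- $r\ge0$ is the number of unused resources;
- $L$ is the set of lost targets;
- $A$ is the multiset of ongoing attacks, each a pair $(t,c)$ with a target $t\ne v$ and a *clock* $c\in\{1,\dots,d(t)\}$.

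Placement at $v$ gives the state $(v,k,\emptyset,\emptyset)$. At a state $s$, the Attacker has two kinds of action.

- **Launch** at $t\in T$, available if $r>0$. The next state is denoted $s+t$. The number $r$ decreases by one. If $t=v$, the attack is *caught* at once; otherwise $(t,d(t))$ is added to $A$.
- **Pass.** The Defender moves to some $w\in N[v]$, and the next state is denoted $s\cdot w$. Attacks on $w$ are *caught* and removed. All other clocks decrease by one. An attack whose clock reaches zero *succeeds*: it is removed and its target is added to $L$.

The *loss* of a play is $\pi(L)$ for the eventual set $L$. The Attacker maximizes it and the Defender minimizes it. A state is *final* if $A=\emptyset$ and no launch is available. We permit useless launches at targets that are already lost or under attack; Observation 1 shows that this convention is immaterial.

## 4 Facing Simultaneous Attacks

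One reduction covers both the simultaneous and the unrestricted game.

**Theorem 1.** *When $k$ is part of the input, it is NP-hard to decide whether the equilibrium loss is zero, and hence to compute the equilibrium path. The same holds if the Attacker must launch all his resources in one turn.*

*Proof.* We reduce from the problem of deciding whether a graph $F$ has a Hamiltonian path from $x$ to $y$.

*Mapping.* We use the familiar device of joining copies in a ring. Let $G$ consist of three copies $F_1,F_2,F_3$ of $F$ and the edges $y_1x_2$, $y_2x_3$, $y_3x_1$. Set $T=V$, $k=n$, $\pi\equiv1$ and $d\equiv n-1$.

*If.* If $F$ has such a path, then $G$ has a Hamiltonian cycle. A patroller who goes around it forever catches every attack.

*Only if.* Suppose the Defender can guarantee zero loss, and let all vertices be attacked in the first turn. Her first $n-1$ moves must trace a Hamiltonian path $P$ of $G$. Some copy $F_i$ contains neither end of $P$. Only two edges leave $F_i$, one at $x_i$ and one at $y_i$, so $P$ crosses $F_i$ along a Hamiltonian path between these vertices. $\square$

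The proof applies unchanged if the starting vertex is prescribed and all targets are attacked at once. It therefore also covers the problem SA-$v$ of [4].

## 5 Facing Sequential Attacks

### 5.1 The Algorithm

For a state $s=(v,r,L,A)$, define $W(s)$ as the largest of the applicable terms below:

$$
W(s)=\max\begin{cases}
\pi(L), & \text{always},\\[2pt]
W(s+t), & \text{for each available launch } t,\\[2pt]
\min_{w\in N[v]}W(s\cdot w), & \text{if } A\neq\emptyset .
\end{cases}\tag{1}
$$

The recursion terminates, because the pair $(r,\text{sum of the clocks})$ decreases lexicographically. Since $L$ never shrinks, every term is at least $\pi(L)$. Hence at a non-final state the maximum is attained in the second or third line.

The *greedy strategies* are as follows.

- At a non-final state, the Attacker chooses a launch (second line) or a pass (third line) attaining the maximum.
- The Defender starts at a vertex $v$ minimizing $W(v,k,\emptyset,\emptyset)$. After a pass at $s$, she moves to a vertex $w$ minimizing $W(s\cdot w)$.

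Ties are broken in a fixed order, except that the Defender stays whenever staying attains the minimum.

When $r=0$, only the Defender has choices left, and there is a shortcut. A *covering route* is a sequence $(t_1,c_1),\dots,(t_h,c_h)$ of distinct attacks in $A$, possibly empty, such that $\sum_{j=1}^{i}\omega(t_{j-1},t_j)\le c_i$ for every $i$, where $t_0=v$. We will see that

$$
W(v,0,L,A)=\min_{\text{covering routes }R}\ \pi\bigl(L\cup\{\text{targets of the attacks in } A\setminus R\}\bigr).\tag{2}
$$

Finally, let $H=2kn$. The *capped game* has penetration times $\min\{d(t),H\}$, and $\widehat W$ denotes its function (1). Let $\hat s$ be the state $s$ with each clock $c$ replaced by $\min\{c,H\}$.

> **Algorithm 1.**
> 1. Compute all distances in $G$.
> 2. Tabulate $\widehat W$ by (1) on all states of the capped game with $r\ge1$. Whenever a state with $r=0$ is needed, evaluate it by (2).
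> 3. Play the greedy strategies in the original game, evaluating $W(s)$ as $\widehat W(\hat s)$.

We count arithmetic operations and comparisons. All numbers involved have polynomial bit length.

**Theorem 2.** *For the game of Section 3, with arbitrary penetration times, Algorithm 1 computes a pure subgame-perfect equilibrium and its path in*
$$O(n^3)+(2k)^{O(k)}\,n^{2k}$$
*operations. The path, up to its final state, is output as $O(k^2n)$ records, each a launch, a move, or a number of turns in which both players wait. The same holds for the subgame starting at any state.*

### 5.2 Proof of Theorem 2

The first lemma is ordinary backward induction.

**Lemma 1.** *From any state $s$, the greedy Attacker guarantees a loss of at least $W(s)$, and the greedy Defender guarantees a loss of at most $W(s)$.*

*Proof.* If the Attacker is greedy, $W$ never decreases along the play. The play follows the recursion (1), so it reaches a final state, where the loss equals $W$.

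If the Defender is greedy, $W$ never increases. For a launch, or a pass with $A\ne\emptyset$, this follows from (1). For a pass with $A=\emptyset$, it holds because $s\cdot v=s$ is one of her options. Since $\pi(L)\le W$ at every state, the loss is at most $W(s)$. $\square$

Thus $W$ is the value, and the greedy strategies form a subgame-perfect equilibrium. The guarantees hold against every sequence of opposing actions, so randomizing helps neither player.

Formula (2) also follows. Following a covering route along shortest paths catches all its attacks. Conversely, the attacks caught by any walk, listed in order of capture, form a covering route.

**Lemma 2.** *For every state $s$, we have $W(s)=\widehat W(\hat s)$.*

*Proof.* The same sequences of actions are legal in both games, and shortening the clocks cannot decrease the loss of any of them. Hence $W(s)\le\widehat W(\hat s)$.

For the converse, give each state the *label* $(v,\varphi)$, where $\varphi=2r+|A|\le2k$. The number $\varphi$ never increases, and it decreases whenever an attack is launched or ends.

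The Defender plays the capped game from $\hat s$, which we call the *real* play. Alongside it she maintains an *imagined* play of the original game from $s$, in which she is greedy. She copies each real launch into the imagined play. When the Attacker passes, she takes two steps.

1. If the imagined state has an ongoing attack, call the turn *busy*. In this case she considers how the imagined play would continue if the Attacker passed forever, and advances it to the **last** state with the current label. There is a last such state because the clocks run out.
2. She copies the pass and makes her greedy reply in both plays.

Step 1 preserves the label, so it returns the imagined patroller to the real position and ends no attack. After a busy turn, its label never occurs again: it cannot recur through passes alone, by the choice in Step 1, and any launch lowers $\varphi$. Busy turns have $1\le\varphi\le2k$, so **there are at most $2kn=H$ busy turns**.

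Consider an attack caught in the imagined play. If it is caught at launch, the same happens in the real play. Otherwise it is caught in some Step 2, and the real patroller reaches its target by that same move. Count the real moves since its launch (or since $s$, if it was already ongoing), including this one. All belong to busy turns, so there are at most $H$ of them. All are also imagined moves, so their number is at most the attack's initial clock. Hence the attack is caught in the real play too.

It follows that every target lost in the real play is lost in the imagined play. By Lemma 1 the imagined loss is at most $W(s)$, and so $\widehat W(\hat s)\le W(s)$. $\square$

The two lemmas show that Algorithm 1 is correct. It remains to count.

*Size of the table.* The distances take $O(n^3)$ operations. A capped state with $r\ge1$ is specified by $v$, $r$ and at most $k-1$ items, each a lost target or a pair $(t,c)$ with $c\le H$. The number of such states is at most
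$$kn\,(1+n+nH)^{k-1}\le kn\,(4kn^2)^{k-1}.$$
Each has at most $2n$ successors. Each successor is evaluated by a table lookup or by trying the $O(k!)$ candidate routes in (2). The table therefore costs $(2k)^{O(k)}n^{2k}$ operations. Afterwards, a greedy action at any state costs $(2k)^{O(k)}n$.

*Length of the path.* Follow the greedy strategies from any state until a final state is reached. There are at most $k$ launches, and every pass occurs with $A\neq\emptyset$. At most $kH$ passes occur while some clock is at most $H$, since each attack accounts for at most $H$ of them.

Suppose instead that the Attacker passes at a state $s$ whose smallest clock is $c>H$. Then $s$ and $s\cdot v$ have the same capped state, so
$$W(s\cdot v)=W(s)=\min_{w\in N[v]} W(s\cdot w),$$
and the Defender stays. The capped successors remain the same as long as all clocks exceed $H$, so both players make these same choices for $c-H$ turns. We output these turns as one record. Each such record brings some attack's clock down to $H$, so there are at most $k$ of them.

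The path thus has at most $k(H+2)=O(k^2n)$ records, and producing it costs $(2k)^{O(k)}n^2$ operations. This proves Theorem 2. $\square$

**Observation 1.** A launch at a target that is already lost or under attack never affects the loss: if it succeeds, so does an earlier attack on that target. Forbidding such launches therefore changes no value, since the Attacker can skip them and continue as if he had made them. Lemma 1 holds verbatim with fewer available launches. Hence the same table solves the game under this convention as well.

## 6 Conclusions and Future Research

With one patroller, perfect alarms and unit edges, tractability for fixed $k$ has a simple cause. A state carries at most $k$ clocks, and no clock needs to count beyond $2kn$.

Two questions remain. The first is whether the exponent of $n$ must grow with $k$. The second concerns edges with lengths written in binary, where subdividing the edges no longer gives a polynomial cap.

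## A Notation Table

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $n$ | Graph and its number of vertices |
| $N[v]$, $\omega(u,v)$ | Closed neighborhood and distance |
| $T$, $\pi(t)$, $d(t)$ | Targets, values and penetration times |
| $k$ | Number of the Attacker's resources |
| $s=(v,r,L,A)$ | State: position, unused resources, lost targets, ongoing attacks |
| $s+t$, $s\cdot w$ | State after a launch at $t$, and after a move to $w$ |
| $W(s)$ | Equilibrium loss from $s$ |
| $H=2kn$ | Cap on the clocks |
| $\hat s$, $\widehat W$ | Capped state, and equilibrium loss in the capped game |
| $\varphi$ | Twice the number of unused resources plus the number of ongoing attacks |
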